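# The Optimal Speed of the Gaussian Kernel Stochastic Gradient Algorithm on Periodic Least-Square Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Barty, Roy and Strugarek builds a feedback by adding, at each iteration, one kernel centered at a random draw. We determine how fast it can converge with Gaussian kernels, on the noiseless least-square problem with uniform draws on the $m$-dimensional torus. The error is the expected optimality gap. Stepsizes and windows are deterministic, and windows do not exceed the period.

Let $c_*=4.311\ldots$ be the larger root of $c\log(2e/c)=1$. We prove that $n$ iterations cannot divide a nonzero initial error by more than $\exp\big((c_*/m+o(1))\log^2 n\big)$. This holds for every target and for arbitrary real stepsizes, without any boundedness or monotonicity assumption. The constant is sharp for every analytic or Gevrey target.

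If one schedule has to serve for all $n$, the best constant for these targets is exactly four times smaller. We also compute the exact constant for power stepsizes $k^{-\alpha}$ and window volumes $k^{-\beta}$ with $\alpha+\beta<1$.

**Keywords:** Stochastic Gradient, Closed-Loop Problems, Gaussian Kernels, Lower Bounds

## 1. Motivation

A closed-loop stochastic problem asks for a function $u$ minimizing $\mathbb E\,j(u(\boldsymbol\xi),\boldsymbol\xi)$. The algorithm of [Barty et al., 2005] evaluates the gradient at one draw of $\boldsymbol\xi$ and spreads this value around the draw with a kernel whose window shrinks. That paper proves almost sure convergence, without a rate. Its experiments use Gaussian kernels, beginning with the least-square fit of an analytic function. Its conclusion asks whether the steps need to decrease, and suggests optimally fitted steps as a way to gain speed.

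We determine how much such a fitting can give, on the periodic version of this least-square problem. The cost is perfectly conditioned, there is no constraint, and the gradient vanishes at the optimum. Nevertheless, no deterministic choice of steps and windows brings the relative expected error below $n^{-(c_*/m+o(1))\log n}$.

For a fixed kernel, rates are well understood (see [Dieuleveut and Bach, 2016] for noisy data). The closest work is [Berthier et al., 2020], which treats noiseless data and constant steps, including interpolation on the torus with a kernel whose Fourier coefficients decay like a power. It gives polynomial upper and lower bounds. It also shows that the irregularity of the kernel itself can limit the speed, through the randomness of the draws. This mechanism is the one at work here.

Gaussians with decreasing variances are analyzed in [Wang and Hu, 2021], which gives upper bounds on the learning rate, and an adaptive window is proposed in [Chen et al., 2016]. Optimal stepsizes are derived in [Li et al., 2026] for a fixed power-law kernel, with noisy data and under a stability constraint. The advantage of knowing the horizon has been observed in noisy problems, there and in [Ge et al., 2019]. To our knowledge, neither the order $\log^2 n$ nor a lower bound of this order over all steps and windows was known.

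The main difficulty is to allow arbitrary stepsizes. Occasional very long steps do accelerate deterministic gradient descent (see [Altschuler and Parrilo, 2025]). We must therefore handle schedules which let the error explode and then repair it, possibly in a nested way.

Subsection 2.2 gives the lower bound, and subsection 2.3 the matching schedule. Subsection 2.4 deals with an unknown horizon. The lemmas are proved in subsection 2.5, independently of the theorems. Section 3 treats power stepsizes.

## 2. Theoretical framework

### 2.1. Algorithm

We consider the problem
$$\min_{u\in L^2(\mathbb T^m)}\ \mathcal J(u):=\tfrac12\,\mathbb E\big(u(\boldsymbol\xi)-u^*(\boldsymbol\xi)\big)^2,\tag{1}$$
where:

- $\boldsymbol\xi$ is uniform on $\mathbb T^m=\mathbb R^m/\mathbb Z^m$;
- the target $u^*\in L^2(\mathbb T^m)$ is real valued and nonzero.

A *schedule* is a deterministic sequence of steps $\rho_k\in\mathbb R$ and windows $h_k\in(0,1]$. We write $\epsilon_k=h_k^m$ and use the periodized Gaussian kernels
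$$K^k(x,y)=\sum_{\nu\in\mathbb Z^m}e^{-\pi|x-y+\nu|^2/h_k^2}.$$
The algorithm of [Barty et al., 2005] then reads as follows.

**Algorithm 2.1.** Start from $u^0=0$. At step $k$:

- draw $\boldsymbol\xi^{k+1}$ uniformly, independently of the past;
- set $u^{k+1}=u^k-\rho_k\,(u^k-u^*)(\boldsymbol\xi^{k+1})\,K^k(\boldsymbol\xi^{k+1},\cdot)$.

Another starting point amounts to another target. Put $e^k=u^k-u^*$, and define, for $\omega\in\mathbb Z^m$ and $r\ge0$,
$$s_k(\omega)=\mathbb E|\widehat{e^k}(\omega)|^2,\qquad T_k=\sum_\omega s_k(\omega)=2\,\mathbb E\mathcal J(u^k),\qquad a_k(r)=\rho_k\epsilon_ke^{-\pi h_k^2r^2}.$$
We write $a_k(\omega)$ for $a_k(|\omega|)$. Step $k$ subtracts $a_k(\omega)e^k(\boldsymbol\xi^{k+1})\exp(-2\pi \mathrm i\,\omega\cdot\boldsymbol\xi^{k+1})$ from $\widehat{e^k}(\omega)$. Expanding the square gives the usual second moment recursion of least-square methods:
$$s_{k+1}(\omega)=(1-2a_k(\omega))\,s_k(\omega)+a_k(\omega)^2T_k.\tag{2}$$

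For $\omega\ne0$ we have $s_k(\omega)=s_k(-\omega)\le T_k/2$. Minimizing (2) over $a_k(\omega)$, and then writing it as $(1-a)^2s+a^2(T-s)$, we obtain for $\omega\neq 0$
$$s_{k+1}(\omega)\ge s_k(\omega)-\frac{s_k(\omega)^2}{T_k}\ge\frac{s_k(\omega)}2,\tag{3a}$$
$$s_{k+1}(\omega)\ge\tfrac12a_k(\omega)^2T_k.\tag{3b}$$
In particular all the $T_k$ are positive.

The last term of (2) is the error which step $k$ injects at frequency $\omega$. The lower bounds follow the quantity
$$Q_n(r)=T_n+\sum_{k<n}a_k(r)^2T_k,$$
which is nonincreasing in $r$.

Throughout, $\ell=\log n$, and $C$ denotes constants which may change from line to line. Finally, let
$$c_*=\min_{z>0}\frac{2e^z-1}{z}=4.311\ldots\tag{4}$$
At the minimizer $z_*$ one has $c_*=2e^{z_*}$, so that $c_*\log(2e/c_*)=1$. The same number governs the height of random binary search trees [Devroye, 1986]. We fix $q=e^{z_*/2}$, so that
$$2q^2-1=2c_*\log q.\tag{5}$$

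### 2.2. A lower bound for all schedules

**Theorem 2.2.** *For every $\delta>0$ there is $n_0$, depending only on $m$ and $\delta$, such that for all $n\ge n_0$, all targets and all schedules,*
$$\mathbb E\mathcal J(u^n)\ \ge\ \mathcal J(u^0)\,\exp\Big(-\Big(\frac{c_*}m+\delta\Big)\log^2n\Big).$$

**Proof :** All the estimates below are uniform in the target and the schedule.

Fix $\eta\in(0,1)$. We use Lemma 2.6 (ii) at radius $\eta\ell+1$, and Lemma 2.7 between this radius and $\ell^8$. This gives
$$\log\frac{Q_n(\ell^8)}{T_0}\ge-2\pi(\eta\ell+1)^2-C_\eta\,\ell\log\ell .$$
Since $\eta$ is arbitrary,
$$\log\big(Q_n(\ell^8)/T_0\big)\ge-o(\ell^2).\tag{6}$$
At the other end, Lemmas 2.7 and 2.6 (iii) give, for large $n$,
$$Q_n(r)\le n^CT_n\qquad\text{for all } r\ge(n/2)^{1/m}.\tag{7}$$

Let $R_i=q^i\ell^8$. As long as $R_i\le n^{1/m}$, Lemma 2.8 and (5) yield
$$\log Q_n(R_i)-\log Q_n(R_{i+1})\le2c_*\log q\,(\ell-m\log R_i)+C\log\ell .$$
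There are $O(\ell)$ such indices. The sum of the right-hand sides is at most
$$2c_*\int_0^{\ell/m}(\ell-my)\,dy+O(\ell\log\ell)=\frac{c_*}m\ell^2+O(\ell\log\ell).$$
Together with (6) and (7), this proves the theorem. □

**Remark 2.3** (Scope of the bound)**.** By conditioning, Theorem 2.2 also holds for random schedules independent of the draws. Some upper bound on the windows is necessary: as $h_0\to\infty$, a constant target can be fitted arbitrarily well in one step.

### 2.3. A schedule which attains the bound

We call the target *regular* if
$$\forall A>0,\qquad\sum_\omega|\widehat{u^*}(\omega)|^2\,e^{A\log^2(2+|\omega|)}<\infty.\tag{8}$$
All analytic functions and all Gevrey functions on $\mathbb T^m$ are regular.

**Theorem 2.4.** *(i) Assume that $u^*$ is regular.*

*(ii) Fix $0<\rho\le2^{-m-1}$ and $\beta\in(0,1)$. For the horizon $n$, take $\rho_k=\rho$ and $\epsilon_k=n^{-\beta k/n}$.*

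*Then*
$$\limsup_{n\to\infty}\frac{\log\mathbb E\mathcal J(u^n)}{\log^2n}\le-\frac{c_*}m\,\beta(2-\beta).$$
*Consequently, for every regular target,*
$$\inf_{\text{schedules}}\mathbb E\mathcal J(u^n)=\exp\Big(-\Big(\frac{c_*}m+o(1)\Big)\log^2n\Big).$$

**Proof :** Fix $0<\gamma<c_*$. By (4), $\sup_{z\ge0}(1+\gamma z)e^{-z}<2$. Hence there is $\eta\in(0,1)$ such that
$$1+\gamma z\le\big(2(1-\eta)^2-\eta\big)e^z\qquad\text{for all }z\ge0.\tag{9}$$
Put $x_k=\log(n\epsilon_k)$, which decreases from $\ell$ to $(1-\beta)\ell$. We apply Lemma 2.9 with $k_0=0$ and
$$L_k=\frac\gamma m(\ell^2-x_k^2).$$
We let $\tau(\omega)$ be the first $k\le n$ such that $\pi h_k^2|\omega|^2\le(1-\eta)x_k$, and $\tau(\omega)=n$ if there is none.

*Condition (a).* For large $n$, the ratio $h_k^2/x_k$ decreases with $k$. Thus $a_k(\omega)\ge\rho\,n^{\eta(1-\beta)-1}$ for $\tau(\omega)\le k<n$. The right-hand side of (a) is $O(\ell^2/n)$, so (a) holds.

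*Condition (b).* Let $l\le k=\tau(\omega)-1$, and put $z=\log(h_l^2/h_k^2)\ge 0$. Then
$$x_l=x_k+\frac{mz}2,\qquad L_{\tau(\omega)}-L_l\le1+\gamma zx_l,\qquad\pi h_l^2|\omega|^2>(1-\eta)x_ke^z.$$
It follows that
$$a_l(\omega)^2e^{L_{\tau(\omega)}-L_l}\le\frac{\epsilon_l\,e^{-2\eta\pi h_l^2|\omega|^2}}n\,\exp\Big(1+\big(x_k+\tfrac{mz}2\big)(1+\gamma z)-2(1-\eta)^2x_ke^z\Big).$$
By (9), the last exponent is at most $-\eta x_k/2$ for large $n$, uniformly in $z\geq 0$. Moreover,
$$\sup_{0<h\le1}\ h^m\sum_\omega e^{-2\eta\pi h^2|\omega|^2}<\infty.\tag{10}$$
The sum in (b) is therefore $O(n^{-\eta(1-\beta)/2})$, so (b) holds.

*The initial error.* If $\tau(\omega)\ge1$ and $n$ is large, then $h_{\tau(\omega)-1}|\omega|\ge1$. Hence, for every $\omega$ and every $A>0$,
$$L_{\tau(\omega)}\le1+2\gamma\ell\log(2+|\omega|)\le1+\frac{\gamma^2\ell^2}A+A\log^2(2+|\omega|).$$
By (8), the constant $B$ of Lemma 2.9 satisfies $\log B\le o(\ell^2)$.

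Since $L_n=\gamma\beta(2-\beta)\ell^2/m$, the first assertion follows by letting $\gamma\uparrow c_*$. The second follows by letting $\beta\uparrow1$ and using Theorem 2.2. □

### 2.4. Schedules which ignore the horizon

The schedule of Theorem 2.4 depends on $n$, whereas the algorithm is usually run with one infinite schedule. This costs a factor of four.

**Theorem 2.5.** *For every target and every infinite schedule,*
$$\limsup_{n\to\infty}\frac{\log\mathbb E\mathcal J(u^n)}{\log^2n}\ \ge\ -\frac{c_*}{4m}.$$

Theorem 3.1 will show that this bound is attained for regular targets.

**Proof :** Otherwise there are $\kappa>\kappa'>c_*/(4m)$ such that $T_n\le e^{-\kappa\log^2n}$ for all large $n$. We repeat the proof of Theorem 2.2 with a horizon which grows with the radius.

Put $g=c_*/(m\kappa')<4$ and $\Delta=m\log q$. For a large $\lambda_0$, let
$$R_i=q^i\lambda_0^8,\qquad Y_i=m\log R_i=Y_0+i\Delta.$$
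As long as $Y_i\le\lambda_i$, define
$$\lambda_{i+1}=\lambda_i+g\Delta\,(1-Y_i/\lambda_i).$$
The horizons are $n_i=\lceil e^{\lambda_i}\rceil$.

Since $1-x\le1/(4x)$ for $x>0$, we have $\lambda_{i+1}/\lambda_i\le1+g\Delta/(4Y_i)$. If the construction never stopped, we would get $\lambda_i=O(i^{g/4})=o(Y_i)$, which is absurd. Let $i_*$ be the first index with $Y_{i_*}>\lambda_{i_*}$.

For $i\le i_*$ we have $\lambda_0\le\lambda_i\le\lambda_0+4\Delta i$ and $i\le C\lambda_i$. Here and below, the constants do not depend on $\lambda_0$. In particular $R_i\ge(\log n_i)^7$ when $\lambda_0$ is large. We claim that, for a suitable $C_1$,
$$\log Q_{n_i}(R_i)\ge-\kappa'\lambda_i^2-C_1\,i\log\lambda_i,\qquad0\le i\le i_*.\tag{11}$$

For $i=0$ this follows from (6). Assume (11) for some $i<i_*$. Then $R_i\le n_i^{1/m}$, and
$$2c_*\log q\,(\lambda_i-Y_i)=2\kappa'\lambda_i(\lambda_{i+1}-\lambda_i)\le\kappa'(\lambda_{i+1}^2-\lambda_i^2).$$
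Lemma 2.8 thus gives, with $C_2$ depending only on $m$,
$$\log Q_{n_i}(R_{i+1})\ge-\kappa'\lambda_{i+1}^2-(C_1i+C_2)\log\lambda_i .$$
The right-hand side is $-\kappa'\lambda_i^2-O(\lambda_i\log\lambda_i)$. For large $\lambda_0$, this implies $T_{n_i}\le Q_{n_i}(R_{i+1})/2$. Since $Q_n(r)-T_n$ is nondecreasing in $n$, we obtain
$$Q_{n_{i+1}}(R_{i+1})\ge Q_{n_i}(R_{i+1})/2.$$
This proves (11) with $C_1=C_2+1$.

At $i=i_*$ we have $R_i^m\ge n_i/2$. Then (7) and (11) give $\log T_{n_i}\ge-\kappa'\lambda_i^2-O(\lambda_i\log\lambda_i)$. For large $\lambda_0$, this contradicts $T_{n_i}\le e^{-\kappa\lambda_i^2}$. □

### 2.5. Technical Lemmas

The first three lemmas hold for all targets and all schedules. Multiplying $u^*$ by a scalar multiplies $s_k$, $T_k$ and $Q_n$ by a common factor, so we may normalize one of these quantities.

**Lemma 2.6.** *Let $n\ge1$ and $r\ge0$.*

*(i) For all $k\le n$, $\ \sum_{|\omega|\ge r}s_k(\omega)\le8nQ_n(r)$.*

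*(ii) $Q_n(r)\ge e^{-2\pi r^2}T_0/(8n)$.*

*(iii) If $r\ge2\sqrt m\,n^{1/m}$, then $Q_n(r)\le16nT_n$.*

**Proof :** (i) Let $S_k$ denote the sum. By (2), $S_{k+1}\ge(1-2|a_k(r)|)_+S_k$. Hence
$$\sqrt{S_{k+1}}\ge\sqrt{S_k}-2|a_k(r)|\sqrt{T_k}.$$
Summing and using the Cauchy–Schwarz inequality gives $\sqrt{S_k}\le\sqrt{T_n}+2\sqrt{n(Q_n(r)-T_n)}$, which implies (i).

(ii) Since $h_k\le1$, we have $Q_n(r)\ge e^{-2\pi r^2}Q_n(0)$. We conclude by (i) with $k=0$ and radius $0$.

(iii) The ball of radius $r$ contains at least $n$ nonzero lattice points. One of them satisfies $\sum_{k<n}s_k(\omega)/T_k\le1$. We use (3a), the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, and (3b). For every $k<n$, they give
$$T_n\ge s_n(\omega)\ge e^{-2}s_{k+1}(\omega)\ge\tfrac12e^{-2}a_k(r)^2T_k .$$
It remains to sum over $k$. □

The next lemma is a first comparison between two radii. Its proof shows that a violation would force an infinite sequence of nested explosions and repairs of the error.

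**Lemma 2.7.** *For each $\eta\in(0,1)$ there is $C_\eta$ such that, for $n\ge2$ and $r'\ge r\ge\eta\ell+1$,*
$$Q_n(r)\le\exp\big(C_\eta\,\ell\,(1+\log(r'/r))\big)\,Q_n(r').$$

**Proof :** By monotonicity and iteration, it suffices to prove $Q_n(R)\le n^{C_\eta}Q_n(2R)$ for integers $R\ge\eta\ell$. Normalize $Q_n(2R)=1$.

Fix an integer $b\ge e^{4/\eta}$, and put $D=e^{b+2}$. Let $\Lambda=C_0\ell$, where $C_0$ depends only on $\eta$ and is so large that
$$4Dn^4\le e^{\Lambda/2},\qquad C_0\ge32\Big(6+\frac{\log(16D^2)}{\log b}\Big).$$
Write $s_k(i)$ for $s_k((i,0,\dots,0))$. We show that $s_k(R)<e^\Lambda$ for all $k\le n$. By (3b), this gives $Q_n(R)\le1+2ne^\Lambda$, as required.

Call a *descent* at frequency $i$, of height $v$, a pair of times $k_1<k_2\le n$ such that
$$s_{k_1}(i)\ge v,\qquad s_{k_2}(i)\le v/D.$$
Its length is $k_2-k_1$. Since $s_n(R)\le1$, a failure of our assertion gives a descent at frequency $R$ of height $e^\Lambda$.

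*A descent contains many efficient steps.* Consider a descent of length $\lambda$, with $R/2\le i\le R$ and $v\ge e^\Lambda$. Replace it by a shortest descent inside it with the same $i$ and $v$. By (3a), we then have
$$v/D<s_k(i)<2v\qquad\text{for }k_1\le k<k_2.$$
For these $k$, put $d_k=(1-s_{k+1}(i)/s_k(i))_+\le1/2$. Since $\prod_k(1-d_k)\le1/D$, we have $\sum_kd_k\ge b/2+1$.

There is therefore an integer $j\ge b$ such that at least $j+1$ indices satisfy $d_k\ge j^{-2}$. Indeed, sorting the $d_k$ would otherwise give $\sum_k d_k\le b/2+\sum_{j\ge b}j^{-2}<b/2+1$. In particular $j\le\lambda$, and two of these indices, $k<k'$, satisfy $k'-k\le\lambda/j$.

By (2) and (3a), $d_k\le2a_k(i)$ and $d_{k'}\le s_{k'}(i)/T_{k'}$. Since $T_k\ge v/D$, we get
$$a_k(i)^2T_k\ge\frac v{4Dj^4}\ge e^{\Lambda/2},\qquad T_{k'}\le2vj^2.\tag{12}$$

*Between two such steps lies another descent.* We have $a_k(2R)^2T_k\le1$, so (12) forces $2\pi h_k^2\ge\Lambda/(8R^2)$. Put
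$$i'=i-\Big\lceil\frac{8R}\Lambda\log(16D^2j^6)\Big\rceil .$$
If $i'\ge R/2$, then $i^2-i'^2\ge(i-i')R$, and hence $a_k(i')^2\ge16D^2j^6a_k(i)^2$. By (3b) and (12),
$$s_{k+1}(i')\ge2Dvj^2,\qquad s_{k'}(i')\le2vj^2 .$$
Thus $(k+1,k')$ is a descent at frequency $i'$, of height $2Dvj^2\geq e^\Lambda$ and length at most $\lambda/j$.

*Iteration.* Let $j_1,j_2,\dots$ be the integers obtained by repeating this construction. The bounds on the lengths give $j_1\cdots j_t\le n$ at round $t$. Hence $t\le\ell/\log b\le R/4$. The total decrease in frequency, including that of round $t$, is at most
$$t+\frac{8R}\Lambda\big(t\log(16D^2)+6\ell\big)\le\frac R2 .$$
So the condition $i'\ge R/2$ never fails, and the construction goes on forever. This contradicts $t\le R/4$. □

We now obtain the sharp comparison.

**Lemma 2.8.** *There are $C$ and $n_0$, depending only on $m$, such that for $n\ge n_0$ and $\ell^7\le R\le n^{1/m}$,*
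$$Q_n(R)\le\ell^C\Big(\frac n{R^m}\Big)^{2q^2-1}Q_n(qR).$$

**Proof :** *Step 1: a Lyapunov function.* Put $M=\lceil\ell^2\rceil$ and $A=1000M$. For $0\le j\le M$, let
$$r_j=qR\sqrt{j/M},\qquad p_j=\frac j{2M}.$$
For $0\le j<M$, the shell $r_j<|\omega|\le r_{j+1}$ has width at least $R/(2M)$. We can thus choose in it a set $B_j$ of exactly $N=\lfloor c_m(R/M)^m\rfloor$ lattice points, where $c_m\in(0,1)$ depends only on $m$. For large $n$ we have $A^2\le N\le n$. Normalize
$$Q_n(qR)=t:=n/N.$$

Define
$$f_j(s)=\int_0^s(1+x)^{p_j-1}dx,\qquad\psi_j(s)=sf_j'(s)=(1+s)^{p_j}-(1+s)^{p_j-1}.$$
Both functions are increasing, concave and bounded by $s$. Let
$$\Phi_k=\sum_{j=0}^{M-1}\sum_{\omega\in B_j}f_j(s_k(\omega)).$$
Then $\Phi_0\ge0$ and $\Phi_n\le T_n\le n$. For $\omega\in B_j$, put
$$\bar a_k(\omega)=\min(a_k(\omega)_+,1),\qquad w_k(\omega)=\bar a_k(\omega)\,\psi_j(s_k(\omega)).$$
Let $W_k$ be the sum of $w_k(\omega)$ over $B_1\cup\dots\cup B_{M-1}$.

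Write $s,s'$ for $s_k(\omega),s_{k+1}(\omega)$. By (2) and (3a), $s'\ge s/2$ and $(s-s')_+\le2\bar a_k(\omega)s$. Hence
$$f_j(s)-f_j(s')\le2f_j'(s)(s-s')_+\le4w_k(\omega).\tag{13}$$
On $B_0$, we use instead $(s-s')_+\le s^2/T_k$. It bounds the middle term of (13) by $2s/T_k$, whose sum over $B_0$ is at most $2$. Let $G_k$ be the sum of the positive increments of the terms of $\Phi$ at step $k$. We have shown that
$$\Phi_{k+1}-\Phi_k\ge G_k-4W_k-2.\tag{14}$$

*Step 2: long steps increase the Lyapunov function.* We prove that
$$5W_k\le G_k+\ell^CZ_k,\qquad\text{where }Z_k=1+Na_k(qR)^2T_k.\tag{15}$$
We may assume $\rho_k>0$, since otherwise $W_k=0$. Put $\sigma=T_k/N$.

Suppose first that $\log(1+\sigma)>M$. Lemma 2.7 gives $Q_n(r_1)\le e^{C\ell\log\ell}$. By Lemma 2.6 (i), for large $n$,
$$W_k\le a_k(r_1)\sum_{|\omega|\ge r_1}s_k(\omega)\le8n\,Q_n(r_1)^{3/2}\,T_k^{-1/2}\le1.$$

Suppose now that $\log(1+\sigma)\le M$. Put $b_j=Na_k(r_j)$ and $y_j=\psi_j(\sigma)$. We use four facts:

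- $b_j$ is decreasing, $y_0\le1$, and $y_{j+1}\le2y_j$;
- $\sum_{\omega\in B_j}w_k(\omega)\le\min(b_j,N)\,y_j$, by Jensen's inequality;
- $b_My_M\le b_M\sqrt\sigma\le1+b_M^2\sigma=Z_k$;
- $(b_jy_j)_j$ is a geometric sequence, because the kernel is Gaussian. On any interval of indices, its maximum is thus at an endpoint.

If $b_1<A$, these facts give $W_k\le M(2A+Z_k)$, and (15) holds.

Otherwise, let $i\le M$ be the largest index with $b_i\ge A$. For $j>i$ we have $b_jy_j\le2Ay_i+Z_k$. Since $10MA=A^2/100$, it follows that
$$5W_k\le\sum_{j=1}^i\Big(5\min(b_j,N)+\frac{A^2}{100}\Big)y_j+5MZ_k.\tag{16}$$

Let $1\le j\le i$. At least $N/2$ points of $B_{j-1}$ satisfy $s\le2\sigma$. At these points $a_k(\omega)\ge b_j/N\ge8/N$, so (2) gives
$$s'-s\ge\tfrac12a_k(\omega)^2T_k\ge\frac{b_j^2\sigma}{2N}.$$
By concavity, each corresponding term of $\Phi$ increases by at least
$$\int_{2\sigma}^{2\sigma+b_j^2\sigma/(2N)}\psi_{j-1}(x)\frac{dx}x\ \ge\ y_{j-1}\log\Big(1+\frac{b_j^2}{4N}\Big).$$
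Therefore
$$G_k\ge\sum_{j=1}^i\frac N4\log\Big(1+\frac{b_j^2}{4N}\Big)\,y_j.\tag{17}$$

To compare (16) and (17), we check that for all $b\ge A$,
$$\frac N4\log\Big(1+\frac{b^2}{4N}\Big)\ge5\min(b,N)+\frac{A^2}{100}.$$

- If $b\le2\sqrt N$, the left side is at least $b^2/32$, and the right side is at most $3b^2/200$.
- If $2\sqrt N\le b\le N/100$, the left side is at least $N/6$, and the right side is at most $6N/100$.
- If $b\ge N/100$, the left side is at least $\frac N4\log(N/40000)$. For large $n$ this exceeds $6N$, which bounds the right side.

This proves (15).

*Step 3: summation.* By (14) and (15), $W_k\le\Phi_{k+1}-\Phi_k+2+\ell^CZ_k$. The normalization gives $\sum_{k<n}Z_k\le2n$. Hence $\sum_{k<n}W_k\le\ell^Cn$.

Take $j=\lfloor M/q^2\rfloor-1$ and $p=p_j$. Then $j\ge 1$, $r_{j+1}\le R$, and $1/p\le2q^2+C/M$. Some $\omega\in B_j$ satisfies
$$\sum_{k<n}w_k(\omega)\le\ell^Ct.$$
We fix this $\omega$ and drop it from the notation. By (13) and $s_n\le t$, we have $f_j(s_k)\le\ell^Ct$ for all $k\le n$. Hence $(1+s_k)^p\le\ell^Ct$. Since $t^{1/M}$ is bounded,
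$$\sum_{k<n}\bar a_ks_k=\sum_{k<n}w_k(1+s_k)^{1-p}\le(\ell^Ct)^{1/p}\le\ell^{C'}t^{2q^2}.\tag{18}$$

Next, each step satisfies
$$a_k^2T_k\le2(s_{k+1}-s_k)_++8\bar a_ks_k .$$
If $a_k^2T_k\ge4a_ks_k$, this follows from (2). Otherwise $0<a_k<4s_k/T_k\le2$, and $a_k^2T_k<4a_ks_k\le8\bar a_ks_k$.

Finally,
$$\sum_{k<n}(s_{k+1}-s_k)_+\le s_n+\sum_{k<n}(s_k-s_{k+1})_+\le t+2\sum_{k<n}\bar a_ks_k .$$
With $|\omega|\le R$ and (18), we conclude that
$$Q_n(R)\le Q_n(|\omega|)\le3t+12\sum_{k<n}\bar a_ks_k\le\ell^Ct^{2q^2-1}Q_n(qR).$$
Since $t\le\ell^Cn/R^m$, the lemma follows. □

The last lemma gives the upper bounds. The time $\tau(\omega)$ is the moment from which the window is narrow enough to correct frequency $\omega$.

**Lemma 2.9.** *Assume that, for $k_0\le k\le n$, the sequences $\rho_k\in(0,2^{-m-1}]$ and $h_k$ are nonincreasing. Let $L_{k_0}\le\dots\le L_n$ and $\tau:\mathbb Z^m\to\{k_0,\dots,n\}$ satisfy:*

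*(a) for all $\omega$ and all $\tau(\omega)\le k<n$,*
$$a_k(\omega)\ge L_{k+1}-L_k+\log\frac{\rho_k\epsilon_k}{\rho_{k+1}\epsilon_{k+1}};$$

*(b) $\displaystyle\sum_\omega\ \sum_{k_0\le l<\tau(\omega)}a_l(\omega)^2e^{L_{\tau(\omega)}-L_l}\le\frac14$.*

*Then $T_n\le4Be^{-L_n}$, where $B=\sum_\omega s_{k_0}(\omega)e^{L_{\tau(\omega)}}$.*

**Proof :** Since $h_k\le1$, we have $\sum_\omega a_k(\omega)=\rho_kK^k(0,0)\le2^m\rho_k\le1/2$. Put
$$v(\omega)=e^{L_{\tau(\omega)}}\Big(s_{k_0}(\omega)+4B\sum_{k_0\le l<\tau(\omega)}a_l(\omega)^2e^{-L_l}\Big).$$
By (b), $\sum_\omega v(\omega)\le2B$. We prove by induction on $k$ that
$$e^{L_k}s_k(\omega)\le v(\omega)+4Ba_k(\omega)\qquad\text{for all }\omega.\tag{19}$$
Summing (19) over $\omega$ gives $e^{L_k}T_k\le4B$, which is the conclusion when $k=n$.

The case $k=k_0$ is clear. Assume (19) up to time $k$. If $k+1\le\tau(\omega)$, then (2) gives $s_{k+1}(\omega)\le s_{k_0}(\omega)+\sum_{l=k_0}^ka_l(\omega)^2T_l$. Hence $e^{L_{k+1}}s_{k+1}(\omega)\le v(\omega)$.

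If $k\ge\tau(\omega)$, write $a=a_k(\omega)\le 1/2$. Then
$$e^{L_k}s_{k+1}(\omega)\le(1-2a)\big(v(\omega)+4Ba\big)+4Ba^2\le e^{-a}\big(v(\omega)+4Ba\big).$$
By (a) and the monotonicity of the schedule, $e^{L_{k+1}-L_k-a}\le\min(1,a_{k+1}(\omega)/a)$. This gives (19) at time $k+1$. □

## 3. Applications

### 3.1. Power stepsizes

The schedules used in [Barty et al., 2005] are powers of $k$. We name the exponents as in Remark 2.4 of that paper.

**Theorem 3.1.** *(i) Assume that $u^*$ is regular.*

*(ii) For $k\ge1$, take $\rho_k=\rho k^{-\alpha}$ and $\epsilon_k=k^{-\beta}$, where $\rho>0$, $\alpha\ge0$, $\beta>0$ and $\theta:=1-\alpha-\beta>0$. If $\alpha=0$, assume also that $\rho\le2^{-m-1}$.*

*Then*
$$\lim_{n\to\infty}\frac{\log\mathbb E\mathcal J(u^n)}{\log^2n}=-\frac\beta m\,\min_{z>0}\frac{2\theta e^z-\theta+\alpha}z .$$
*For $\alpha=0$ the limit is $-c_*\beta(1-\beta)/m$. In particular, a constant step with $\epsilon_k=k^{-1/2}$ attains the bound of Theorem 2.5.*

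**Proof :** *Upper bound.* Let $\gamma>0$ be smaller than the minimum in the statement. Choose $\eta\in(0,1)$ such that
$$\theta-\alpha+\gamma z\le\big(2(1-\eta)^2\theta-\eta\big)e^z\qquad\text{for all }z\ge0 .$$
We apply Lemma 2.9 with a large fixed $k_0$ and $L_k=(\beta\gamma/m)\log^2k$. Let $\tau(\omega)$ be the first $k\in[k_0,n]$ such that $\pi h_k^2|\omega|^2\le(1-\eta)\theta\log k$, and $\tau(\omega)=n$ if there is none.

For $\tau(\omega)\le k<n$, we have $a_k(\omega)\ge\rho k^{\eta\theta-1}$. The right-hand side of (a) is $O(k^{-1}\log k)$, so (a) holds for large $k_0$.

For $k_0\le l\le k=\tau(\omega)-1$, put $z=\log(h_l^2/h_k^2)=(2\beta/m)\log(k/l)$. Then
$$L_{\tau(\omega)}-L_l\le1+\gamma z\log k,\qquad\rho_l^2\epsilon_l\le\rho^2\,l^{-1}k^{\theta-\alpha}e^{Cz},\qquad \pi h_l^2|\omega|^2>(1-\eta)\theta e^z\log k.$$
It follows that
$$a_l(\omega)^2e^{L_{\tau(\omega)}-L_l}\le\frac{\rho^2}l\,\epsilon_le^{-2\eta\pi h_l^2|\omega|^2}\exp\big(1+Cz-\eta e^z\log k\big).$$
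For large $k_0$, the last factor is at most $l^{-\eta/2}$. By (10), the sum in (b) is at most $C\sum_{l\ge k_0}l^{-1-\eta/2}$. So (b) holds for large $k_0$.

If $\tau(\omega)>k_0$, then $h_{\tau(\omega)-1}|\omega|\ge1$. Hence $L_{\tau(\omega)}\le C\log^2(2+|\omega|)$ for all $\omega$. By (2), $s_{k_0}$ is bounded by a multiple of $s_0$ plus finitely many Gaussian functions of $\omega$. By (8), $B$ is thus bounded uniformly in $n$, and $T_n\le Ce^{-L_n}$.

*Lower bound.* Fix $z>0$ and $\eta>0$. For large $n$, the set
$$\Omega_n=\big\{\omega:\ (1+\eta)\theta\ell\le\pi h_n^2|\omega|^2\le(1+2\eta)\theta\ell\big\}$$
has at least $n^\beta$ elements. On this set, $\sum_{k=1}^na_k(\omega)\le Cn^{-\eta\theta}\le1/4$. Then (2) gives
$$s_n(\omega)\ge\tfrac12\sum_{1\le l<n}a_l(\omega)^2T_l .$$

We keep only the set $P_n$ of indices $l$ such that $z\le(2\beta/m)\log(n/l)\le z+\eta$. It has at least $n/C$ elements. For $l\in P_n$ and $\omega\in\Omega_n$,
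$$a_l(\omega)^2\ge\rho^2\,n^{-2\alpha-2\beta-2(1+2\eta)\theta e^{z+\eta}} .$$
Summing over $\Omega_n$ and $P_n$ yields, for large $n$,
$$T_n\ge n^{-E}\min_{l\in P_n}T_l,\qquad E=2(1+2\eta)\theta e^{z+\eta}-\theta+\alpha+\eta>0 .$$

We iterate this inequality until the index falls below a fixed threshold, where the $T_l$ are bounded away from zero. Each iteration lowers the logarithm of the index by at least $mz/(2\beta)$. Therefore
$$\log T_n\ge-E\sum_{i\ge0}\Big(\ell-\frac{imz}{2\beta}\Big)_+-O(1)=-\frac{\beta E}{mz}\,\ell^2-O(\ell).$$
It remains to let $\eta\to0$ and to optimize over $z$. □

**Remark 3.2** (Decreasing steps)**.** We have
$$2\theta e^z-\theta+\alpha=(1-\beta)(2e^z-1)-2\alpha(e^z-1).$$
For given windows, any $\alpha>0$ thus makes the constant strictly worse on problem (1). The optimal pair $(\alpha,\beta)=(0,1/2)$ lies on the boundary of the condition $\sum_k\rho_k\epsilon_k^2<\infty$ of [Barty et al., 2005]. Our upper bounds use neither this condition nor assumption (4a) of that paper, which bears on the iterates.

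### 3.2. Another kernel

The limit of Theorem 2.2 depends on the Gaussian shape of the kernel. For comparison, replace $\rho_kK^k$ by the Dirichlet kernel with $a_k(\omega)=1/N$ on the $N=(2R+1)^m$ frequencies $|\omega|_\infty\le R$, and $a_k(\omega)=0$ elsewhere. This is a randomized Kaczmarz method for trigonometric polynomials, as in [Strohmer and Vershynin, 2009].

Let $S$ be the energy of $u^*$ outside these frequencies. Summing (2) gives $T_{k+1}=(1-1/N)T_k+2S/N$, so that
$$T_n\le e^{-n/N}T_0+2S.$$
For an analytic target and $R$ of order $n^{1/(m+1)}$, this is $O(\exp(-c\,n^{1/(m+1)}))$ for some $c>0$. By Theorem 2.2, no schedule of Gaussian kernels reaches this speed.

## 4. Conclusion

On the periodic least-square problem with a regular target, the best expected error of the Gaussian kernel algorithm over deterministic schedules is $\exp(-(c_*/m+o(1))\log^2n)$ when the horizon is known. The constant is $c_*/(4m)$ when it is not. In both cases a constant step suffices, and long or negative steps cannot improve the constant.

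These results are asymptotic, and the lower bounds concern the expected error. We have not proved almost sure lower bounds. Nor have we treated domains with a boundary, averaged iterates, or schedules adapted to the draws, such as those of Remarks 2.5 and 3.3 in [Barty et al., 2005]. Whether adapted Gaussian schedules can beat the order $\log^2n$ remains open.
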